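\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\title{A Short Proof of the Discretization Bound\\ for the Latent Twin Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate that reads scattered sensors must first turn their values into a
field, and the error of this step enters its predictions. For the Gaussian
SetConv reconstruction in the Latent Twin Operator, Verma, Chen, and Chung bound
this error by $\frac12DM\ell^2+C_\calK\,\delta/\ell$, where $D$ is the
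dimension, $M$ bounds the Hessian, $\ell$ is the bandwidth, and $\delta$ is the
fill distance. We give a short, self-contained proof for every $\ell>0$, with
an explicit constant. It compares the discrete weights with a radially shifted
Gaussian and needs one integration by parts and one substitution, both in a
single variable. The argument also shows that the factor $1/\ell$ can be
dropped. Under the same hypotheses, the guaranteed rate for $N$ sensors
therefore improves from $O(N^{-2/(3D)})$ to $O(N^{-1/D})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Measurements of a physical field come from finitely many sensors, whose number
and positions differ from one experiment to the next. A learned PDE solver that
is meant to work with all of these layouts needs a guarantee on how much is
lost when the field is rebuilt from its samples.

The Latent Twin Operator (LTO) of \citet{verma2026lto} rebuilds the field by a
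normalized Gaussian average, the set convolution (SetConv) of
\citet{gordon2020convolutional}. The main theorem about the LTO
\citep[Thm.~2.3]{verma2026lto} bounds the resulting error by a smoothing bias
$\frac12DM\ell^2$ plus a sampling term $C_\calK\,\delta/\ell$.

The original proof compares the discrete average with a continuous one. Its
central step \citep[Prop.~A.4]{verma2026lto} expands the kernel to second order
on each cell of a partition. This produces sums of kernel gradients and
Hessians, each of which needs a quadrature estimate of its own. The resulting
integrals over the periodic domain are replaced by integrals over $\R^D$. The
calculation is done for the denominator, repeated for the numerator, and then
carried through the quotient. These steps are written for small $\ell$ and
$\delta\ll\ell$.

We avoid this calculation by never approximating the denominator. We split the
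discrete weight into a radial part and a nonnegative remainder, and bound one
moment of each by a multiple of the \emph{exact} total weight, which then
cancels. The contributions of this note are:
\begin{itemize}
  \item An elementary proof of the LTO discretization theorem, with its
  original hypotheses and bias constant, for all dimensions and bandwidths. It
  uses no quadrature theorem, no value of a Gaussian integral, and no
  asymptotic approximation.
  \item A sampling term of order $\delta$, uniformly in $\ell$. This is the
  bound that the proof gives first, so it costs no additional work.
\end{itemize}

Section~\ref{sec:setconv} sets up the splitting and states the results.
Section~\ref{sec:related} credits the earlier ideas involved, and
Section~\ref{sec:discussion} discusses scope. The proofs are in
Appendix~\ref{app:proofs}.

\section{The SetConv Discretization Error}
\label{sec:setconv}

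Let $\Omega=\R^D/\Lambda$ be a periodic domain, where $\Lambda$ is a full-rank
lattice. Write $d_\Omega$ for its flat distance and $R$ for its diameter. We
identify functions on $\Omega$ with $\Lambda$-periodic functions on $\R^D$.
Context points $c_1,\dots,c_N\in\Omega$ have fill distance
$\delta:=\sup_{x\in\Omega}\min_j d_\Omega(x,c_j)$.

\begin{defn}[SetConv reconstruction]
\label{def:setconv}
For a bandwidth $\ell>0$ and a state $u:\Omega\to\R^p$, put
\[
  \hat u(x):=\frac{\sum_{j=1}^N u(c_j)\,\kappa_\ell(x,c_j)}
                  {\sum_{j=1}^N\kappa_\ell(x,c_j)},
  \qquad
  \kappa_\ell(x,y):=\exp\Big(-\frac{d_\Omega(x,y)^2}{2\ell^2}\Big).
\]
The discretization error of a family $\calK$ of states is
$\epsilon_\disc(N):=\sup_{u\in\calK}\sup_{x\in\Omega}\|\hat u(x)-u(x)\|$.
\end{defn}

As in the original proof, the error is measured in the supremum norm. The
hypotheses are those of \citet[Assumption~2.2]{verma2026lto}.

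\begin{assum}[Regularity]
\label{assum:reg}
(a) Every $u\in\calK$ is $C^2$, and its Hessian has operator norm at most $M$
everywhere. (b) The domain is periodic, as above. (c) There is a measurable
partition $V_1,\dots,V_N$ of $\Omega$ with $c_j\in V_j$,
$\operatorname{diam}(V_j)\le2\delta$, and $|V_j|=|\Omega|/N$.
\end{assum}

\paragraph{The weights as a step function.}
After a translation, we may take the query point to be $x=0$. We represent
$\Omega$ by the cell
\[
  F:=\{y\in\R^D:\ |y|\le|y-\lambda|\ \text{ for all }\lambda\in\Lambda\}.
\]
For a periodic box, this is the box centered at the origin. In general, $F$ is
compact and convex, satisfies $F=-F$, and covers $\Omega$ once up to a null
set. On $F$ we have $d_\Omega(0,y)=|y|$. Let $c(y):=c_j$ when
$y\bmod\Lambda$ lies in $V_j$, and set
\[
  w(y):=\kappa_\ell\big(0,c(y)\big),\qquad W:=\int_F w(y)\dd y>0.
\]
Because the cells $V_j$ have equal volume, the reconstruction is exactly a
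ratio of integrals:
\begin{equation}
\label{eq:exact}
  \hat u(0)=\frac1W\int_F u\big(c(y)\big)\,w(y)\dd y.
\end{equation}

\paragraph{A shifted Gaussian.}
Define
\[
  h:=2\delta,\qquad
  g(r):=\exp\Big(-\frac{(r+h)^2}{2\ell^2}\Big)\quad\text{for } r\ge0.
\]
Condition~(c) gives $d_\Omega(y,c(y))\le h$. By the triangle inequality,
$|y|-h\le d_\Omega(0,c(y))\le|y|+h$ for $y\in F$, and hence
\begin{equation}
\label{eq:sandwich}
  w(y)\ge g(|y|)\ \text{ always},
  \qquad
  w(y)\le g(|y|-2h)\ \text{ if } |y|\ge2h.
\end{equation}
Inside integrals over $F$ we abbreviate $g(|y|)$ to $g$. Thus $w$ is the sum of
the radial function $g$ and the nonnegative remainder $w-g$. We need one moment
of each.

\begin{lem}[Two moments]
\label{lem:moments}
For every $\ell>0$,
\[
  \int_F|y|^2\,g\dd y\le D\ell^2\,W
  \qquad\text{and}\qquad
  \int_F|y|\,(w-g)\dd y\le 2Dh\,W.
\]
\end{lem}

\paragraph{Explicit discretization error.}
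The linear part of $u$ integrates to zero against $g$, so the first inequality
gives the smoothing bias. Against $w-g$ we use only that $u$ is Lipschitz, and
the second inequality gives a term of order $\delta$.

\begin{thm}[Discretization error of SetConv]
\label{thm:main}
Let Assumption~\ref{assum:reg} hold. For every $\ell>0$,
\begin{equation}
\label{eq:uniform}
  \epsilon_\disc(N)\le\tfrac12DM\ell^2+(4D+2)MR\,\delta,
\end{equation}
and also
\begin{equation}
\label{eq:original}
  \epsilon_\disc(N)\le\tfrac12DM\ell^2+C_\calK\,\frac{\delta}{\ell},
  \qquad C_\calK:=(8D+4)MR^2.
\end{equation}
\end{thm}

Inequality~\eqref{eq:original} is Theorem~2.3 of \citet{verma2026lto}. Their
constant may depend on $D$, $\Omega$, $M$, and
$\sup_{u\in\calK}\|u\|_\infty$, and ours uses only the first three. If $M=0$,
the error is zero and any positive constant will do.

\begin{cor}[Discretization rates]
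\label{cor:rates}
Let Assumption~\ref{assum:reg} hold with $M>0$.
\begin{enumerate}
  \item[(i)] If $\ell=(C_\calK\delta/(DM))^{1/3}$, then
  $\epsilon_\disc(N)\le\frac32(DM)^{1/3}(C_\calK\delta)^{2/3}$.
  \item[(ii)] If $0<\ell\le\sqrt{R\delta}$, then
  $\epsilon_\disc(N)\le(\frac92D+2)MR\,\delta$.
\end{enumerate}
When $\delta=O(N^{-1/D})$, these bounds are $O(N^{-2/(3D)})$ and
$O(N^{-1/D})$, respectively.
\end{cor}

Part~(i) is the rate of \citet[Cor.~2.4]{verma2026lto}. Part~(ii) shows that
narrower kernels have a better guarantee.

\section{Related Work}
\label{sec:related}

The closest work is \citet{verma2026lto}, to whom the setting and the
statement~\eqref{eq:original} are due. We know of no other earlier proof of
that statement. Three further lines of work bear on the argument given here:
kernel regression, transport methods for point clouds, and scattered-data
approximation.

The reconstruction $\hat u$ is the estimator of \citet{nadaraya1964} and
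\citet{watson1964}. Cancelling the linear Taylor term against a symmetric
kernel is the classical bias argument \citep[Ch.~5]{wasserman2006}. The first
inequality of Lemma~\ref{lem:moments} uses the usual integration by parts for
a Gaussian second moment.

Rewriting a sum as an integral through a map such as $y\mapsto c(y)$ is a
standard device in the analysis of point clouds. So is using the triangle
inequality to compare a monotone kernel with one of slightly different radius
\citep{burago2014,garciatrillos2016}. Both \eqref{eq:exact} and
\eqref{eq:sandwich} are borrowed from that practice. In particular,
\citet[Lem.~18]{garciatrillos2020} use a transport map to control a kernel
density estimate, with a sampling error proportional to the transport distance
divided by the bandwidth. Such an estimate concerns the denominator of
$\hat u$. What we add is the second inequality of Lemma~\ref{lem:moments}. It
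is relative to $W$ itself and makes a density estimate unnecessary.

In approximation theory, $\hat u$ is a variant of the method of
\citet{shepard1968}. \citet[Thm.~3.3]{senger2017} treat quasi-uniform points in
a convex domain, with the bandwidth tied to $N^{-1/D}$. By counting points in
annuli, they bound the error by a multiple of the modulus of continuity at
scale $N^{-1/D}$. The rate $N^{-1/D}$ is therefore already known for that
choice of bandwidth, whereas \eqref{eq:uniform} covers all bandwidths and keeps
the second-order bias. For the unnormalized, compactly supported kernels of
particle methods, \citet[Lem.~10]{imoto2019} obtains errors of the type
$\delta/\ell$ by cellwise estimates.

\section{Discussion and Limitations}
\label{sec:discussion}

The proof shows why the factor $1/\ell$ can be removed. Moving the nodes by
$\delta$ can change the weights by a relative amount of order $\delta/\ell$,
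and separate estimates of the numerator and denominator pay this amount in
full. The quotient, however, reproduces constants, so the weights act only on
$u(y)-u(0)$. This supplies the factor $|y|$ in the second inequality of
Lemma~\ref{lem:moments}, which offsets the $1/\ell$.

Like the original statement, Theorem~\ref{thm:main} concerns the exact quotient
of Definition~\ref{def:setconv}. If an implementation adds $\varepsilon>0$ to
the denominator $\rho(x)=\sum_j\kappa_\ell(x,c_j)$, the value at $x$ changes by
at most $\|u\|_\infty\,\varepsilon/(\rho(x)+\varepsilon)$. This can matter for
very narrow kernels. The full error bound for the LTO also contains autoencoder
and latent-evolution terms. We make no claim about these terms or about how
they vary with $\ell$.

\section{Conclusion and Future Work}

The LTO discretization theorem follows from two one-variable inequalities for a
shifted Gaussian, and its sampling term can be taken independent of the
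bandwidth. It would be useful to adapt the argument to domains with boundary
and to nonuniform sensor densities. In both cases the linear Taylor term no
longer cancels exactly.

\subsection*{AI Use Statement}

This note, including its proofs, was written by a language model.

\appendix
\section{Appendix}

\subsection{Deferred Proofs}
\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:moments} (Two moments).}
Each ray from the origin meets $F$ in a segment $\{r\theta:0\le r\le b\}$,
where $|\theta|=1$. By polar coordinates, it suffices to prove both
inequalities on almost every such segment, with the measure $r^{D-1}\dd r$.
Write $w(r)$ for $w(r\theta)$.

Since $rg(r)\le(r+h)g(r)=-\ell^2g'(r)$, integration by parts gives
\[
  \int_0^b r^{D+1}g\dd r
  \le-\ell^2\int_0^b r^Dg'\dd r
  =D\ell^2\int_0^b r^{D-1}g\dd r-\ell^2b^Dg(b)
  \le D\ell^2\int_0^b r^{D-1}w\dd r,
\]
where the last step uses $0\le g\le w$. This proves the first inequality.

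For the second, shift the variable by $2h$. With $t_+:=\max(t,0)$,
\begin{align*}
  \int_0^b r^Dg(r)\dd r
  &=\int_{2h}^{b+2h}(r-2h)^D\,g(r-2h)\dd r\\
  &\ge\int_0^b(r-2h)_+^D\,w(r)\dd r
   \;\ge\;\int_0^b\big(r^D-2Dh\,r^{D-1}\big)\,w(r)\dd r.
\end{align*}
The middle step is the upper bound in \eqref{eq:sandwich}. The last step holds
because the convex function $t\mapsto t_+^D$ lies above its tangent at $t=r$.
Rearranging gives $\int_0^b r^D(w-g)\dd r\le2Dh\int_0^b r^{D-1}w\dd r$.
\qed

\paragraph{Proof of Theorem~\ref{thm:main} (Discretization error of SetConv).}
Fix $u\in\calK$ and translate the query point to $0$. The map
$u\mapsto\hat u$ takes a weighted average. We may therefore compose $u$ with a
linear functional of norm one that attains $\|\hat u(0)-u(0)\|$, and then
subtract a constant. So assume that $u$ is real-valued and $u(0)=0$.

The gradient of $u$ vanishes at a maximum of $u$, and every point of $\Omega$
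is within distance $R$ of that maximum. Hence $u$ is Lipschitz with constant
$L:=MR$. By \eqref{eq:exact},
\[
  W\hat u(0)
  =\int_F\big(u(c(y))-u(y)\big)\,w\dd y
  +\int_F u\,g\dd y
  +\int_F u\,(w-g)\dd y.
\]
In the first integral, $|u(c(y))-u(y)|\le Lh$. In the second, $g$ is even and
$F=-F$, so we may replace $u(y)$ by $u(y)-\nabla u(0)\cdot y$. This has
absolute value at most $\frac12M|y|^2$ by Taylor's theorem. In the third,
$|u(y)|\le L|y|$ and $w-g\ge0$. Applying Lemma~\ref{lem:moments} and dividing
by $W$ gives
\[
  |\hat u(0)|\le Lh+\tfrac12DM\ell^2+2DLh.
\]
Since $h=2\delta$ and $L=MR$, this is \eqref{eq:uniform}.

If $\ell\le2R$, then $\delta\le2R\delta/\ell$, so \eqref{eq:uniform} implies
\eqref{eq:original}. If $\ell>2R$, then
$|\hat u(0)|\le\max|u|\le LR=MR^2\le\frac12DM\ell^2$, so \eqref{eq:original}
holds in this case too.
\qed

\paragraph{Proof of Corollary~\ref{cor:rates} (Discretization rates).}
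For~(i), substitute the stated bandwidth into \eqref{eq:original}. For~(ii),
use $\ell^2\le R\delta$ in \eqref{eq:uniform}.
\qed

\end{document}
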